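# Optimal Prediction with the First Consistent Concept

Claude

*Autonomous unpublished manuscript*

After $t$ random examples, a consistent hypothesis from a class of VC dimension $d$ can have error of order $(d/t)\ln(t/d)$, although the 1-inclusion graph strategy of Haussler, Littlestone, and Warmuth achieves $d/t$. We show that this logarithm cannot occur at every target. For any distribution and sample size, every class contains a target for which all consistent hypotheses have the optimal error $O((d+\ln(1/\delta))/t)$ with probability $1-\delta$. In our main result we order the class, before any example is seen, so that this bound holds for every target and all consistent concepts preceding it. Predicting with the first consistent concept is then optimal to within a constant factor. At other sample sizes the same order loses at most a doubly logarithmic factor, and we prove that the bound on predecessors must suffer some loss. Finally, we derive consequences for Bayesian prediction, mislabeled examples, and symmetric classes.

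## 1. INTRODUCTION

Let $F$ be a class of $\{0,1\}$-valued functions of VC dimension $d$. Points $x_1,\dots,x_t$ are drawn independently from a distribution $P$ and labeled by an unknown target $f\in F$. The *error* of a hypothesis is the probability that it mislabels the next point.

Haussler, Littlestone, and Warmuth [HLW94] compared two ways of making this error small. The first is to choose any concept in $F$ consistent with the examples. Its expected error is $O((d/t)\ln(t/d))$, and they showed that the logarithm can occur. The second is to direct the edges of the 1-inclusion graph so that every outdegree is at most $d$. This removes the logarithm, and the resulting bound is best possible to within a constant factor. The matching lower bound [EHKV89] holds even if the learner is told $P$. Throughout, *optimal* refers to this worst case rate.

The two guarantees are of different kinds. The first says that the sample refutes *every* bad concept, and so it holds however the hypothesis is selected. The second concerns one specially built predictor. The optimal learners for general VC classes found since then are also of the second kind.

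Here we obtain the optimal rate with a guarantee of the first kind. All that is needed is a fixed order of preference among the concepts. A learner that takes the first consistent concept never goes past the target, so only the predecessors of the target have to be refuted. We show that the order can always be chosen so that this costs no logarithm.

### Summary of Results

Write $\rho(f,g)$ for the probability that $f$ and $g$ disagree. Our main result (Theorem 2.2) states that for every $F$, $P$, and $t_0$ there is a linear order $\preceq$ on $F$ with the following property. For every target $f$ and every $t$, with probability at least $1-\delta$, every consistent $g\preceq f$ satisfies

$$\rho(f,g)=O\left(\frac{d\,\lambda(t)+\ln(1/\delta)}{t}\right),\qquad \lambda(t)=\ln\bigl(e+|\ln(t/t_0)|\bigr).$$

The implied constant is absolute. When $t$ is within a constant factor of $t_0$, the bound is optimal in $d$, $t$, and $\delta$. Taking $t_0=d$ gives one order for all sample sizes, with the factor $\ln(t/d)$ reduced to $\ln\ln(t/d)$.

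The order comes from a structural fact (Theorem 2.1). Every VC class contains a concept $f$ such that a random sample of size $O(d/\varepsilon)$ is an $\varepsilon$-net for the sets on which the other concepts disagree with $f$.

In Section 3 we show that the order must depend on both $P$ and $t_0$. The first dependence follows from a known example. For the second we construct classes of bounded VC dimension in which every target is hard at some sample size (Theorem 3.1).

In Section 4 we give the resulting prediction strategy, which has error $O((d+k)/t)$ when an adversary changes $k$ labels. We also obtain a prior whose posterior concentrates at the optimal rate around every target, and we prove that in a class with a transitive group of symmetries *every* consistent learner is optimal. We do not address computational efficiency, and we have not tried to make the constants small.

### Overview of Methods Used in Main Result

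It suffices to find one easy concept in each subclass, since we can then put it last and repeat. Suppose there is none. Then from each concept $f$ we can move to a distant concept $g$ that a random sample fails to distinguish from $f$. Such a move is hard to anticipate: any fixed set of comparable measure is very unlikely to contain a quarter of the region where $f$ and $g$ differ. The move therefore tends to lead away from any fixed nearby function.

We repeat these moves to obtain a random walk in $F$. The key lemma (Lemma 2.3) shows that the walk also recedes from functions that are far away. Over a short stretch of the walk, a distant function matters only on the set of points that the walk changes. By the packing bound for VC classes there are few essentially different possibilities for its values on that set, so it can be replaced by one of a few nearby functions. Induction over scales shows that the walk moves away from its starting point at a constant speed. This is impossible, since no distance exceeds 1.

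### Relation to Other Work

The logarithmic bound for consistent hypotheses comes from [VC71, HW87, BEHW89]. The optimal high probability bound was first attained by Hanneke [Han16a], building on Simon [S15]. It is also attained by bagging [L23], by aggregating 1-inclusion predictors [ACSZ23], and by a majority of three consistent hypotheses [AHLZ24, RZ26]. Larsen, Pabbaraju, and Shetty [LPS26] show that such learners rely heavily on exchangeability, whereas uniform guarantees are robust. We borrow from [S15, Han16a] the idea of applying the VC bound inside a fixed set of small measure, where the logarithm is harmless.

Consistent hypotheses are known to avoid the logarithm under extra assumptions, such as bounded doubling dimension, disagreement coefficient, or star number [BLL09, Han16b, KZ20]. Finite VC dimension implies none of these. Without knowledge of $P$, optimal learning by hypotheses from $F$ is governed by the dual Helly number [BHMZ20].

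When $P$ is known, searching through covers of $F$ gives bounds with the logarithm [BI91, BMNSY18]. The closest earlier work is that of Asilis, Devic, Dughmi, Sharan, and Teng [ADDST25]. They observe that, given $P$, the output of an optimal learner can be rounded to a nearest concept. For finite problems they also obtain a randomized optimal learner that minimizes a regularizer on *distributions* over concepts. Neither statement gives a deterministic order on the concepts, or a bound for all consistent predecessors.

Our order extends the outdegree bound of [HLW94] from pairs of concepts that differ at one point to pairs at every distance. Repeatedly removing an easy concept is also the idea behind recursive teaching, where a teacher chooses the examples. There $O(d^2)$ examples suffice [HWLW17] and $\Omega(d^2)$ can be necessary [RTD26]. For random examples we obtain a linear dependence on $d$.

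*General Notation.* The domain is $X$. All sets are measurable, and a concept is identified with the set on which it is 1. Thus $\rho(f,g)=P(f\triangle g)$. The integer $d\geq1$ is an upper bound on the VC dimension of $F$. For a set $R$, $N(R)$ is the number of $i\leq t$ with $x_i\in R$. The *trace* of $g$ on $Z$ is $g\cap Z$, and $[n]=\{0,\dots,n-1\}$.

The probability that some member of an infinite class has a given property means the supremum of these probabilities over finite subclasses. For countable classes this is the ordinary probability.

## 2. DEFINITIONS AND MAIN RESULTS FOR ORDERED CLASSES

Fix $F$, $P$, and $t_0\geq1$. With $\lambda(t)$ as above, let

$$b(t,\delta)=\frac{40000\,d\,\lambda(t)+100\ln(2/\delta)}{t}.$$

**DEFINITION.** Let $U\subseteq F$. A concept $f\in U$ is *easy in $U$ at $t$* if, for every $0<\delta<1$, the probability that some $g\in U$ satisfies

$$\rho(f,g)>\max\left\{b(t,\delta),\ \frac{32\,N(f\triangle g)}{t}\right\}$$

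is at most $\delta$.

A consistent $g$ has $N(f\triangle g)=0$. The second term allows us to treat nearly consistent concepts as well.

### Examples: Singletons and Paths

**EXAMPLE 2.1.** Let $P$ be uniform on $n$ points, and let $F$ consist of the empty set and the singletons. If the target is empty and $t$ is about $(n\ln n)/2$, then some point is very likely to be missed. Its singleton is consistent and has error $1/n$, which is about $(\ln t)/(2t)$. If the target is $\{x\}$, every other concept is refuted once $x$ is drawn. The largest error of a consistent concept then has expectation at most $(2/n)e^{-t/n}<1/t$. So the empty set should come first.

**EXAMPLE 2.2.** Let $X$ be the node set of a finite rooted tree and let $F$ consist of the paths starting at the root. Order the paths by increasing measure. If $g\preceq f$, then $P(f-g)\geq\rho(f,g)/2$. For fixed $f$ the sets $f-g$ are nested, so a consistent predecessor at distance at least $s$ exists with probability at most $e^{-ts/2}$. In a complete tree of large degree under the uniform distribution, every path that stops short of a leaf behaves like the empty set in Example 2.1. Thus an easy concept may be many moves away from a given one.

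### Two Standard Estimates

Haussler [H95] proved that, under any distribution and for $0<\eta\leq1$, an $\eta$-separated subset of a class of VC dimension $d$ has at most $e(d+1)(2e/\eta)^d\leq(30/\eta)^d$ members.

**LEMMA 2.1.** *Let $f\in F$, $P(W)\leq w$, and $0<v\leq w$. There is a family of at most $(30w/v)^d$ sets of the form $(f\triangle g)\cap W$, $g\in F$, such that every set of this form is within distance $v$ of one of them.*

*Proof.* If $P(W)\leq v$, one set suffices. Otherwise take a maximal subfamily with pairwise distances greater than $v$. The sets $(f\triangle g)\cap W$ form a class of VC dimension at most $d$, so Haussler's bound applies with $P$ conditioned on $W$. ∎

**LEMMA 2.2.** *Let $f\in F$, $K\geq1$, $ts\geq4000d$, and $P(W)\leq Ks$. The probability that some set $R=(f\triangle g)\cap W$, $g\in F$, has $P(R)\geq s/4$ and $N(R)\leq ts/16$ is at most $K^de^{-ts/50}$.*

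*Proof.* We use the double sample argument of [VC71]. Put $\mu=ts/4$, and let $N'$ count points in a second independent sample of size $t$. If $P(R)\geq s/4$, Chebyshev's inequality gives $N'(R)\geq3\mu/4$ with probability at least $1/2$. So the probability in question is at most twice the probability that some $R$ has $N(R)\leq\mu/4$ and $N'(R)\geq3\mu/4$.

Fix the $2t$ points, and exchange the $i$th points of the two samples with probability $1/2$, independently for each $i$. If $R$ contains $n$ of the points, the last event requires $n\geq3\mu/4$ and $N'(R)-N(R)\geq n/2$. This difference is a sum of at most $n$ independent random signs. By Hoeffding's inequality, the probability for one $R$ is at most $e^{-n/8}\leq e^{-3ts/128}$.

If $Y$ of the points lie in $W$, Sauer's lemma [Sau72] bounds the number of traces by $\sum_{j\leq d}\binom Yj$. With $z=ts/d$, the expectation of this sum is at most

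$$\sum_{j\leq d}\frac{(2tKs)^j}{j!}\leq(2eKz)^d.$$

The required probability is therefore at most $2(2eKz)^de^{-3zd/128}$. The result follows because $\ln(4ez)\leq0.003z$ for $z\geq4000$. ∎

### Evasive Walks

For $s>0$ put

$$r(s)=\bigl(1000+|\ln(st_0/d)|\bigr)^2.$$

Then $r(s)\geq10^6$ and

$$\int_0^\infty\frac{dx}{x\,r(x)}=\frac1{500}.\tag{1}$$

The function $r$ also varies slowly:

$$r(u)/2\leq r(x)\leq2r(u)\qquad\text{for } u/r(u)^2\leq x\leq u.\tag{2}$$

Indeed, in this range $|\sqrt{r(x)}-\sqrt{r(u)}|\leq2\ln r(u)\leq\sqrt{r(u)}/10$.

**DEFINITION.** A *step from $f$ in $U$ of scale $s$* is a finitely supported distribution on concepts $g\in U$ with $s\leq\rho(f,g)\leq2s$. It is *evasive* if, for every fixed set $W$ with $P(W)\leq r(s)^3s$,

$$\Pr_g\bigl[P((f\triangle g)\cap W)>\rho(f,g)/4\bigr]\leq r(s)^{-11d}.$$

For any sets $f,g,h$ we have

$$\rho(g,h)-\rho(f,h)=\rho(f,g)-2P\bigl((f\triangle g)\cap(f\triangle h)\bigr).\tag{3}$$

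Thus an evasive step is very likely to increase the distance to a fixed nearby $h$ by at least half the length of the step.

**LEMMA 2.3.** *Let $U\subseteq F$ be nonempty and let $s_0>0$. Some $f\in U$ has no evasive step in $U$ of scale at least $s_0$.*

*Proof.* Suppose that each $f\in U$ has an evasive step of scale $s(f)\geq s_0$. These steps define a Markov chain $f_0,f_1,\dots$ from any starting concept. Let

$$L_n=\sum_{j=1}^n\rho(f_{j-1},f_j)$$

be the length of the first $n$ steps. Put

$$\kappa(u)=\frac12-38\int_0^u\frac{dx}{x\,r(x)}.$$

By (1), $1/4\leq\kappa(u)\leq1/2$. We prove the following statement for every $u>0$.

> $H(u)$: For every $f_0\in U$ and every set $h$ with $\rho(f_0,h)\leq r(u)^2u$, with probability at least $1-r(u)^{-3d}$,
> $$\rho(f_n,h)-\rho(f_0,h)\geq\kappa(u)L_n-\frac{17u}{r(u)}\qquad\text{for all } n \text{ with } L_n\leq u.$$

This will suffice. Each step has length between $s_0$ and 1, so there is always an $n$ with $99\leq L_n\leq100$. Then $H(100)$, with $h=f_0$, gives $\rho(f_n,f_0)>1$ with positive probability, a contradiction.

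If $u<s_0$, only $n=0$ has $L_n\leq u$, and $H(u)$ is trivial. For general $u$ write $r=r(u)$ and $v=u/r$. Since $v\leq u/2$, it is enough to derive $H(u)$ from $H(v)$. We do this in two parts.

*Part 1: nearby sets.* Suppose $\rho(f_0,h)\leq2u$. We claim that with probability at least $1-2r^{-8d}$,

$$\rho(f_n,h)-\rho(f_0,h)\geq\kappa(u)L_n-15v\qquad\text{for all } n \text{ with } L_n\leq u.\tag{4}$$

Note that $\rho(f_n,h)\leq3u$ whenever $L_n\leq u$.

Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $n$ with $L_n-L_{\tau_i}>v$. Steps $\tau_i+1,\dots,\tau_{i+1}$ form *block* $i$. A block consists of a *body*, of length at most $v$, followed by one *final step*. We consider only the blocks with $L_{\tau_i}\leq u$. Their indices are at most $r$.

Call such a block *bad* if the conclusion of $H(v)$ fails for the set $h$ and the walk started at time $\tau_i$. This event is determined by time $\tau_{i+1}$. By (2) we have $3u\leq r(v)^2v$, so $H(v)$ applies. Given the walk up to time $\tau_i$, the block is therefore bad with probability at most $(2/r)^{3d}$. By successive conditioning and a union bound over sets of eight indices, the probability of eight or more bad blocks is at most

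$$\bigl(2r(2/r)^{3d}\bigr)^8\leq r^{-8d}.$$

Call step $n$ *long* if $L_{n-1}\leq u$ and its scale $s=s(f_{n-1})$ lies in $[u/r^2,u]$. There are at most $2r^2$ long steps. Both the property of being long and the set $W=f_{n-1}\triangle h$ are determined before the step is taken. For a long step, (2) gives

$$P(W)\leq3u\leq3r^2s\leq r(s)^3s.$$

By evasiveness and (3), the step increases the distance to $h$ by at least half its length, except with conditional probability $(2/r)^{11d}$. So all long steps do this, except with probability at most

$$2r^2(2/r)^{11d}\leq r^{-8d}.$$

Assume that neither exceptional event occurs, and fix $n$ with $L_n\leq u$. Split the first $n$ steps into bodies, the last possibly incomplete, and final steps. A part of length $\ell$ increases the distance to $h$ by at least $\kappa(v)\ell$ minus a loss, which is bounded as follows.

(i) For the body of a block that is not bad, the loss is at most $17v/r(v)\leq34v/r$.

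(ii) For the body of a bad block, it is at most $2v$, by the triangle inequality.

(iii) For a long final step, there is no loss.

(iv) Any other final step has scale less than $u/r^2$, and hence length at most $2v/r$. Its loss is at most $4v/r$.

The first $n$ steps meet at most $L_n/v+1$ blocks, of which at most seven are bad. Hence

$$\begin{aligned}\rho(f_n,h)-\rho(f_0,h)&\geq\kappa(v)L_n-\left(\frac{L_n}v+1\right)\frac{38v}r-14v\\&\geq\left(\kappa(v)-\frac{38}r\right)L_n-15v.\end{aligned}$$

By (2), $\kappa(v)-\kappa(u)\geq38(\ln r)/(2r)\geq38/r$. This proves (4).

*Part 2: distant sets.* Now suppose only that $\rho(f_0,h)\leq r^2u$, and let $W=f_0\triangle h$. By Lemma 2.1 there is a family of at most $(30r^3)^d$ sets that approximates every $(f_0\triangle g)\cap W$ to within $v$. This family does not depend on the walk. For each member $T$ with $P(T)\leq2u$, apply Part 1 to $h_T=f_0\triangle T$. Then (4) holds for all these sets $h_T$, except with probability at most

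$$2r^{-8d}(30r^3)^d\leq r^{-3d}.$$

Assume that it does. Fix $n$ with $L_n\leq u$ and let $J=f_0\triangle f_n$, so that $P(J)\leq u$. Choose $T$ within distance $v$ of $J\cap W$. Then $P(T)\leq2u$ and $P(J\cap W)\leq P(J\cap T)+v$. Using (3) twice,

$$\begin{aligned}\rho(f_n,h)-\rho(f_0,h)&=P(J)-2P(J\cap W)\\&\geq P(J)-2P(J\cap T)-2v\\&=\rho(f_n,h_T)-\rho(f_0,h_T)-2v\\&\geq\kappa(u)L_n-17v.\end{aligned}$$

This is $H(u)$. ∎

### Constructing the Order

**THEOREM 2.1.** *For every $t_1\geq1$, every nonempty $U\subseteq F$ contains a concept that is easy in $U$ at all $t\leq t_1$. If $U$ is finite, it contains a concept that is easy in $U$ at all $t$.*

*Proof.* For $f\in U$, let $E(f,s,t)$ be the event that some $g\in U$ satisfies

$$s\leq\rho(f,g)\leq2s\qquad\text{and}\qquad N(f\triangle g)\leq ts/16.$$

We claim that for every $s_0>0$ there is an $f\in U$ such that

$$\Pr[E(f,s,t)]\leq e^{-ts/100}\qquad\text{whenever } s\geq s_0 \text{ and } ts\geq1400\,d\ln r(s).\tag{5}$$

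Otherwise each $f$ has a pair $s,t$ violating (5), and the violation is witnessed by a finite subclass of $U$. Draw a sample conditioned on the event for this subclass, and let $g$ be the first witness in a fixed enumeration. This defines a step from $f$ of scale $s$.

Let $P(W)\leq r(s)^3s$ and put $R=(f\triangle g)\cap W$. We always have $N(R)\leq ts/16$. If $P(R)>\rho(f,g)/4$, then also $P(R)\geq s/4$. Since $ts\geq4000d$, Lemma 2.2 bounds the conditional probability of this by

$$e^{ts/100}\,r(s)^{3d}e^{-ts/50}\leq r(s)^{-11d}.$$

So every $f\in U$ has an evasive step of scale at least $s_0$, contrary to Lemma 2.3. This proves the claim.

For the first assertion take $s_0=d/t_1$, which is below $b(t,\delta)$ for all $t\leq t_1$. For the second take $s_0$ below half of every positive distance in $U$, so that $E(f,s,t)$ is empty when $s<s_0$. In either case let $f$ satisfy (5).

Every $s\geq b(t,\delta)$ meets the last condition in (5). Indeed, $z=ts/d$ is at least $40000\lambda(t)$, and $st_0/d=zt_0/t$, so

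$$1400\ln r(s)\leq2800\ln(1000+\ln z)+2800\lambda(t)\leq z/2+z/2.$$

Write $b=b(t,\delta)$. If $\rho(f,g)>\max\{b,32N(f\triangle g)/t\}$, then $E(f,2^ib,t)$ occurs for some $i\geq0$. The probability of this is at most

$$\sum_{i\geq0}e^{-2^itb/100}\leq\sum_{i\geq0}(\delta/2)^{2^i}\leq\delta.\qquad∎$$

**THEOREM 2.2.** *For every class $F$ of VC dimension at most $d$, every distribution $P$, and every $t_0\geq1$, there is a linear order $\preceq$ on $F$ with the following property. For all $f\in F$, $t\geq1$, and $0<\delta<1$, with probability at least $1-\delta$,*

$$\rho(f,g)\leq\max\left\{\frac{40000\,d\,\lambda(t)+100\ln(2/\delta)}t,\ \frac{32\,N(f\triangle g)}t\right\}\qquad\text{for all } g\preceq f.$$

*Proof.* Call an order on a finite subclass *good* if each concept is easy at all $t$ in the set consisting of itself and its predecessors. Every finite subclass has a good order: put the concept supplied by Theorem 2.1 last, and order the rest recursively. Any restriction of a good order is good.

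The linear orders on $F$ form a compact subset of $\{0,1\}^{F\times F}$. For each finite $G\subseteq F$, those whose restriction to $G$ is good form a nonempty closed set. These closed sets have the finite intersection property, so some order is good on every finite subclass. This order has the stated property. ∎

## 3. LOWER BOUNDS

The order in Theorem 2.2 must depend on $P$, by a familiar variant of Example 2.1 (see [HLW94, BHMZ20]). Order the singletons of an $(n+1)$-point set in any way. Let the target be the last one, and let $P$ be uniform on the other $n$ points. For $t=\lfloor(n\ln n)/2\rfloor$, one of these points is missed with probability tending to 1. The first consistent concept then has error $1/n=\Omega((\ln t)/t)$.

We now show that the dependence on $t_0$ is also necessary. The idea is to change a large set almost entirely by moves that have many disjoint alternatives, using moves of very different sizes. Fix $K\geq2$.

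**DEFINITION.** A *filling scheme* on $[n]$ assigns a set $G(v)\subseteq[n]$ to each node $v$ of a finite complete $K$-ary tree. The root is assigned $\emptyset$, each leaf is assigned $[n]$, and $G(v)\subseteq G(v')$ for each child $v'$ of $v$. Each level above the leaves is either *free* or *paid*. For $v$ on a free level, the $K$ sets $G(v')-G(v)$ are disjoint, nonempty, and of equal size. For $v$ on a paid level, they all consist of the same single point.

**LEMMA 3.1.** *For every $m\geq0$ there is a filling scheme on some $[n]$ with $(1-1/K)^mn$ paid levels. The number of traces of its sets on any $z$ points is bounded by a polynomial in $z$ that is independent of $K$ and $m$.*

*Proof.* For $m=0$ take $n=1$ and one paid level. Given a scheme on $[n]$ with $p$ paid levels, let $M=Kn$. The new ground set is $[K]\times[n]\times[M]$, identified with $[KnM]$ in lexicographic order. *Piece* $a$ is the set of points with first coordinate $a$. For $a,b\in[K]$ and $c\in[M]$, define the *line*

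$$\ell(a,b,c)=\{(a,\,x,\,(bx+c)\bmod M):x\in[n]\}.$$

For fixed $a$ and $b$ these lines partition piece $a$. Each line is an order-preserving copy of $[n]$. Two distinct points lie on $\ell(a,b,c)$ for at most one triple $(a,b,c)$, because $|(b-b')(x-x')|<M$ for $b,b'\in[K]$ and $x,x'\in[n]$.

The first level of the new scheme is free, and child $b$ adds piece $b$. Below child $b$ we fill the lines $\ell(a,b,c)$ with $a\neq b$, in lexicographic order of $(a,c)$, using the old scheme on each. There are $(K-1)Mp$ paid levels, so their ratio to the number of points is multiplied by $1-1/K$.

It remains to count traces. Every nonempty set of the new scheme has the form $B(a,b,c)\cup G$, where $G$ is a set of the old scheme copied into the *current line* $\ell(a,b,c)$. Here $B(a,b,c)$ consists of piece $b$, the pieces before $a$, and the points $(a,x,y)$ with $(y-bx)\bmod M<c$. It is disjoint from the current line. We use two further properties of these sets.

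First, since $-M<y-bx<M$, each $B(a,b,c)$ is a Boolean combination of a bounded number of halfspaces in $\mathbf R^3$. By Sauer's lemma these sets have at most $q(z)$ traces on $z$ points, for a fixed polynomial $q$.

Second, $B(a,b,c)$ meets any line $\ell(a',b',c')$ in at most two intervals of that line. If $a'\neq a$, it contains all or none of the line. If $a'=a$, membership means $((b'-b)x+c')\bmod M<c$, and $(b'-b)x+c'$ varies monotonically over a range shorter than $M$.

Call a subset of an ordered set $Z$ *simple* if it is a union of at most three intervals of $Z$. If $|Z|=z$, there are at most $(z+1)^6$ simple subsets. Choose an absolute integer $C\geq1$ such that

$$(z+1)q(z)+z^2(z+1)^6\leq z^C\qquad\text{for all } z\geq2.$$

We show by induction on $m$ that at most $\varphi(z)=z(z-1)z^C$ traces on $Z$ are not simple. This is clear for $z\leq1$, and hence for $m=0$. Let $z\geq2$.

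*Case 1.* $Z$ lies in one line. A set with a different current line has a simple trace, made of at most two intervals and one further point. The remaining traces come from the old scheme, and the induction hypothesis applies.

*Case 2.* $Z$ lies in no line. Sets whose current line contains at most one point of $Z$ give at most $(z+1)q(z)$ traces. A current line $\ell$ containing $z_\ell\geq2$ points of $Z$ determines $B(a,b,c)$, and so gives at most $(z+1)^6+\varphi(z_\ell)$ traces. For these lines $z_\ell\leq z-1$ and $\sum_\ell z_\ell(z_\ell-1)\leq z(z-1)$. The total is thus at most

$$z^C+z(z-1)(z-1)^C\leq\varphi(z).\qquad∎$$

**THEOREM 3.1.** *There is an absolute constant $d_0$ such that, for every integer $L\geq2$, some finite class $F$ of VC dimension at most $d_0$ has the following property under the uniform distribution. For every target $f\in F$ there is a $t$ such that, with probability at least $1/8$, some consistent $g\in F$ has $\rho(f,g)\geq L/t$.*

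*Proof.* Let $K=\lceil2e^{8L}\rceil$. By Lemma 3.1 there is a filling scheme on some $[n]$ with $p\leq n/L$ paid levels. Choose integers $w_1,\dots,w_p\geq L$ with sum $n$. Take a complete $K$-ary tree of depth $p$, and place $w_j$ points on each edge entering depth $j$. Every branch then carries $n$ points, whose *positions* are numbered $0,\dots,n-1$ from the root. The domain $X$ consists of the points of two disjoint copies $T_0,T_1$ of this tree.

A concept is specified by an index $i\in\{0,1\}$, a branch $\beta$ of $T_i$, a node $v$ of the filling scheme, and a path $\gamma$ from the root of $T_{1-i}$. The number of edges of $\gamma$ must equal the number of paid levels above $v$. The concept is

$$\{x\in\beta:\text{the position of }x\text{ is not in }G(v)\}\ \cup\ \gamma.$$

Thus one branch is erased while another is written. Paths from the root of a tree have at most $z+1$ traces on $z$ points. Together with Lemma 3.1, this bounds the number of traces of $F$ by a fixed polynomial, and hence its VC dimension by an absolute constant.

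If $v$ is a leaf, the concept is a full branch of $T_{1-i}$, and can also be specified using the root of the scheme. So every $f\in F$ has a specification in which $v$ is not a leaf. On a free level, replace $v$ by each of its children. On a paid level, replace $v$ by a child and extend $\gamma$ in each of the $K$ possible ways. In either case we obtain $g_1,\dots,g_K\in F$ with

$$f\triangle g_j=D_0\cup D_j.$$

The sets $D_0,\dots,D_K$ are disjoint, $D_1,\dots,D_K$ have a common measure $\alpha$ with $0<\alpha\leq1/K$, and $P(D_0)\leq\alpha/L$. Indeed, $D_0$ is empty on a free level and is a single point on a paid level.

Let $t=\lceil L/\alpha\rceil$, so that $\rho(f,g_j)\geq L/t$. The sample misses $D_0$ with probability at least $(1-\alpha/L)^{L/\alpha+1}\geq1/4$. Condition on this event. Each $D_j$ with $j\geq1$ is then missed with probability at least $(1-2\alpha)^t\geq e^{-8L}$, and these events are pairwise negatively correlated. The number missed has mean at least 2 and variance at most its mean. By Chebyshev's inequality it is positive with probability at least $1/2$, and then some $g_j$ is consistent. ∎

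Applying Theorem 3.1 to the last concept in any order shows that $\lambda(t)$ cannot be replaced by a constant in Theorem 2.2.

## 4. PREDICTION STRATEGIES DERIVED FROM THE ORDER

We allow an adversary to inspect the sample and change at most $k$ labels. The case $k=0$ is the usual prediction problem.

**DEFINITION.** For finite $F$, the *ordered strategy* predicts with the first concept, in the order of Theorem 2.2, that disagrees with at most $k$ labels.

For infinite $F$ a first such concept need not exist, and we proceed as follows. By Lemma 2.1, $F$ has a countable subclass $F_0$ that is dense under $\rho$. Let $V$ be the set of its members that disagree with at most $k$ labels. For $g\in V$ put

$$\operatorname{rad}(g)=\sup\{\rho(g,g'):g'\in V,\ g'\preceq g\}.$$

The strategy uses a fixed enumeration of $F_0$ to choose a $g\in V$ whose radius is within $1/t$ of the infimum. If $V$ is empty it chooses arbitrarily. A first member of $V$ has radius zero, so the finite case fits this description.

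**THEOREM 4.1.** *For every target $f\in F$, with probability at least $1-2\delta$, the hypothesis of the ordered strategy has error at most*

$$\max\{b(t,\delta),\,64k/t\}+2/t.$$

*Its probability of a mistake on trial $t+1$ is therefore $O((d\lambda(t)+k)/t)$.*

*Proof.* Choose $f'\in F_0$ with $\rho(f,f')\leq\delta/t$. With probability at least $1-\delta$ the two agree on the sample. Then $f'\in V$, and every $g\in V$ has $N(f'\triangle g)\leq2k$. By Theorem 2.2, outside a further event of probability $\delta$,

$$\operatorname{rad}(f')\leq\max\{b(t,\delta),64k/t\}.$$

Let $g$ be the chosen hypothesis. If $g\preceq f'$, then $\rho(f',g)\leq\operatorname{rad}(f')$. Otherwise $\rho(f',g)\leq\operatorname{rad}(g)\leq\operatorname{rad}(f')+1/t$. This proves the first assertion. The second follows by integrating the tail, since the probability of a mistake is the expected error. ∎

Changing the order each time $t$ doubles gives a mistake probability of $O((d+k)/t)$ on every trial.

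### Bayesian Prediction

The Bayesian bounds of [HKS94] average over a target drawn from the prior. With a suitable prior, the same rate holds for each individual target.

**COROLLARY 4.1.** *Let $F=\{g_1\prec g_2\prec\cdots\}$ be finite, and give $g_j$ prior probability proportional to $2^{-j}$. For every target, a concept drawn from the posterior has expected error $O(d\lambda(t)/t)$.*

*Proof.* Let the target be $g_i$. Consistent predecessors contribute $O(d\lambda(t)/t)$ by Theorem 2.2. A later concept $g_{i+j}$ at distance $s$ is consistent with probability at most $e^{-ts}$, and then has posterior probability at most $2^{-j}$. Since $se^{-ts}\leq1/(et)$, the later concepts together contribute at most $1/(et)$. ∎

### Symmetric Classes

**DEFINITION.** The class $F$ is *homogeneous* under $P$ if, for all $f,f'\in F$, some measure-preserving automorphism of $X$ maps $F$ onto itself and $f$ onto $f'$.

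**COROLLARY 4.2.** *If $F$ is homogeneous under $P$, then for every target and every $t$, with probability at least $1-\delta$, all consistent concepts have error $O((d+\ln(1/\delta))/t)$.*

*Proof.* Apply Theorem 2.1 with $U=F$ and $t_0=t_1=t$. One concept is easy at $t$, and by symmetry so is every concept. ∎

For halfspaces through the origin under the uniform distribution on the sphere, this is a theorem of Long [Lo03]. The corollary also covers the translates of any set in a finite group, and the rotations of any set under a Gaussian distribution, with $d$ the VC dimension of the resulting class.

### Unknown Distributions

If $P$ is unknown, the order can be built from the unlabeled training and test points, as the 1-inclusion graph is.

**COROLLARY 4.3.** *For any $n\geq2$ points, the traces of $F$ on them can be ordered so that the following holds for every target. If the labels of $\lfloor n/2\rfloor$ points chosen uniformly without replacement are revealed, then with probability at least $1-\delta$ the first consistent trace mislabels $O(d+\ln(1/\delta))$ of the others.*

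*Proof.* Use Theorem 2.2 with the uniform distribution on the $n$ points and $t=t_0=\lfloor n/2\rfloor$. The revealed set can be generated by drawing $t$ indices independently and then adding uniformly chosen new indices until there are $t$ distinct ones. A trace consistent with the revealed set is consistent with the independent draws, so the first one makes at most $n\,b(t,\delta)$ mistakes. ∎

Averaging over permutations, as in [HLW94, Lemma 2.1], recovers the distribution-free $O(d/t)$ bound of that paper.

## 5. CONCLUSION AND OPEN PROBLEMS

We have shown that the gap between consistent hypotheses and optimal prediction can be closed by an order of preference that depends only on the class, the distribution, and the approximate sample size. The reason is a general property of VC classes: they cannot support an endless walk whose moves are all hard to anticipate.

The exact cost of using one order for all sample sizes remains open. For the guarantee on all consistent predecessors, it is at most $O(\ln\ln t)$ by Theorem 2.2 and is unbounded by Theorem 3.1. That lower bound does not rule out a single order for which the *first* consistent concept is optimal at every $t$.

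The proof of Lemma 2.3 depends on a packing bound, so it does not apply to partial concept classes or to general multiclass problems, where the 1-inclusion graph strategy still works. It would be useful to know which of these classes have easy concepts. Finally, our order is obtained by an existence argument. For natural classes one would like it to be given by a regularizer that can be minimized in polynomial time, as it is in Example 2.2.
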